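# The Price of Convexity for Regularized Loss Minimizers on Arbitrary Unions of Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that every union of $M$ subspaces of dimension at most $d$ has a convex regularizer with fast consistency guarantees. The regularizer depends only on the subspaces, which need not be incoherent. Suppose that the true hypothesis lies in the union, that the expected loss grows quadratically, and that the empirical loss differs from it by a linear noise term. Then the estimation error is bounded by a multiple of the noise level on sums of $O(d+\log M)$ of the subspaces, whatever the distribution of the data. The same regularizer gives exact recovery from every matrix that is a restricted isometry on such sums.

For regularizers fixed in advance, this number of summands is optimal up to a constant, already for unions of lines. For $s$-sparse vectors in an arbitrary dictionary of $N$ atoms, it corresponds to sparsity $O(s^2\log(eN/s))$. We prove that this quadratic order is necessary up to a polylogarithmic factor in $s$, even when $\log N$ is a small power of $s$. If the noise concentrates in every fixed direction, the quadratic loss disappears. A union bound over $e^{O(d+\log M)}$ directions then suffices, at the cost of a factor $O(\log(2d+\log M))$ in the error. We make no claim of computational efficiency.

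## 1. Introduction

Many learning problems combine an *empirical loss* with the belief that the *true hypothesis* lies in one of many low-dimensional subspaces. Sparsity, overlapping groups, change points and sparse expansions in a dictionary all have this form. One can search the subspaces exhaustively, and this succeeds whenever the noise is small on sums of two of them. The usual alternative is to add a convex *regularizer* to the loss. Its guarantees have required, in addition, that the subspaces be well placed relative to each other.

For specific problems these requirements are well understood. The $\ell_1$-norm recovers sparse vectors under a restricted isometry property (Candès & Tao, 2005). Extensions cover block sparsity (Eldar & Mishali, 2009), incoherent dictionaries (Rauhut et al., 2008) and signals with compressible frame coefficients (Candès et al., 2011). Compatibility conditions are necessary for fast rates of the Lasso (Bellec, 2018), and coordinate-separable penalties can fail without such conditions (Zhang et al., 2017). Methods that handle arbitrary unions of subspaces under restricted isometry project onto the nonconvex union (Blumensath, 2011; Davenport et al., 2013).

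There are also general frameworks. Honorio & Jaakkola (2014) assume only that the empirical loss converges uniformly at a rate $\varepsilon$ relative to a scale function, and that the regularizer dominates that function. This allows dependent samples and nonconvex losses. Their excess loss, however, is of order $\varepsilon\mathcal R(\theta^*)$ and grows with the size of the true hypothesis. Rates of order $\varepsilon^2$ are known for decomposable and weakly decomposable regularizers (Negahban et al., 2012; van de Geer, 2014), which must be found separately for each model. Atomic norms (Chandrasekaran et al., 2012) exist for every model, but their guarantees depend on its geometry. Closest to our work, Traonmilin & Gribonval (2018) give a sufficient restricted isometry constant for a given model and regularizer. Traonmilin et al. (2021) and Leong et al. (2022) ask which regularizer is best. To our knowledge, no earlier result gives a distribution-free fast rate for a convex regularizer that holds uniformly over all arrangements of the subspaces.

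In this paper, we prove such a result and determine its cost. We center the assumptions of Honorio & Jaakkola (2014) at an arbitrary point of the model, which turns their rate into a fast one. Our main theorem states that every finite union of subspaces has a single seminorm that satisfies the centered assumption at all of its points. Loss, norm and sign consistency follow under quadratic growth of the expected loss, and exact recovery follows under restricted isometry.

The cost is that the noise must be controlled on sums of $O(d+\log M)$ subspaces rather than two. We prove that no convex regularizer fixed in advance avoids this cost in the worst case. The lower bound is tight up to a constant for lines, and up to a polylogarithmic factor in the sparsity for dictionaries.

## 2. Preliminaries

Let $\mathcal H\subseteq\mathbb R^p$ be a hypothesis class, $\widehat{\mathcal L}_n$ an empirical loss, and $\mathcal L=\mathbb E\widehat{\mathcal L}_n$. The true hypothesis $\theta^*$ minimizes $\mathcal L$ over $\mathcal H$, and $\mathcal E(\theta)=\mathcal L(\theta)-\mathcal L(\theta^*)$ is the excess loss. Given a regularizer $\mathcal R$ and $\lambda_n>0$, a *$\zeta$-approximate empirical minimizer* is any $\widehat\theta_n\in\mathcal H$ with

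$$\widehat{\mathcal L}_n(\widehat\theta_n)+\lambda_n\mathcal R(\widehat\theta_n)\le\zeta+\inf_{\theta\in\mathcal H}\big(\widehat{\mathcal L}_n(\theta)+\lambda_n\mathcal R(\theta)\big).\tag{1}$$

We write $\|\cdot\|$ for the Euclidean norm and $B$ for its unit ball. The orthogonal projection onto a subspace $F$ is $P_F$, and $P_F^\perp=I-P_F$.

A *model* is a union $\Sigma=S_1\cup\dots\cup S_M$ of linear subspaces of dimension at most $d$, where $d\ge1$. We take the ambient space $\mathbb R^p$ to be the span of $\Sigma$, and set

$$h=2d+4\log M.$$

Let $\Sigma_k$ be the union of all sums $S_{m_1}+\dots+S_{m_k}$, and let $\mathcal A_k$ be its set of unit vectors. The *level of order $k$* of a vector $\xi$ is

$$\|\xi\|_{(k)}=\max_{a\in\mathcal A_k}\langle\xi,a\rangle .$$

Every spanning set $\mathcal A$ of unit vectors defines a scale function, its atomic norm:

$$c_{\mathcal A}(u)=\sup\{\langle\xi,u\rangle:\ |\langle\xi,a\rangle|\le1\text{ for all }a\in\mathcal A\}.$$

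Note that $c_{\mathcal A}(u)\ge\|u\|$.

### 2.1. Centered Scaled Uniform Convergence

The first assumption compares the sampling error at $\theta$ with that at a reference point $z$.

**Assumption A** (Scaled uniform convergence at $z$). *For a scale function $c\ge0$ and a rate $\varepsilon_{n,\delta}>0$, with probability at least $1-\delta$:*

$$(\forall\theta\in\mathcal H)\quad(\mathcal L-\widehat{\mathcal L}_n)(\theta)-(\mathcal L-\widehat{\mathcal L}_n)(z)\le\varepsilon_{n,\delta}\,c(\theta-z).\tag{2}$$

### 2.2. Centered Super-Scale Regularizers

The second assumption asks the regularizer to grow like the scale function around $z$, up to a Euclidean correction.

**Assumption B** (Super-scale regularization at $z$). *For a constant $\kappa\ge0$:*

$$(\forall u\in\mathbb R^p)\quad c(u)\le\mathcal R(z+u)-\mathcal R(z)+\kappa\|u\|.\tag{3}$$

With $z=0$, $\mathcal R(0)=0$ and $\kappa=0$, this is the assumption of Honorio & Jaakkola (2014). At any single point it is easy to satisfy. The difficulty is to satisfy it at every point of $\Sigma$ with one convex function and a bounded $\kappa$.

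### 2.3. Quadratic Growth

**Assumption C** (Quadratic growth). *For some $\nu>0$ and all $\theta\in\mathcal H$, we have $\mathcal E(\theta)\ge\frac\nu2\|\theta-\theta^*\|^2$.*

This condition concerns only the expected loss, and does not require it to be convex or smooth.

## 3. The Theoretical Results

### 3.1. Existence of the Regularizer

We begin with the main result.

**Theorem 1** (Every model has a regularizer). *There is a universal constant $C_0$ such that every model $\Sigma$ has a seminorm $\mathcal R_0$ with both of the following properties.*

*(a) Let $k\ge h+1$ be an integer. At every $z\in\Sigma$, Assumption B holds with*

$$\mathcal R=\frac{4}{\sqrt k}\mathcal R_0,\qquad c=c_{\mathcal A_k},\qquad\kappa=1+4\sqrt{h/k}\le5.$$

*(b) Let $t\ge h$ and $J=\lceil\log_2t\rceil$. For every $z\in\Sigma$ there is a set $\mathcal V_z$ of at most $e^{C_0t}$ unit vectors such that Assumption B holds at $z$ with*

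$$\mathcal R=\frac{40J}{\sqrt t}\mathcal R_0,\qquad c=c_{\mathcal V_z},\qquad\kappa=4+40J\sqrt{h/t}.$$

(All proofs are in Appendix A.)

Neither the ambient dimension nor the angles between the subspaces appear. Part (a) is suited to arbitrary noise, and part (b) to union bounds. In part (b), a value of $t$ of order $h\log^2(2h)$ makes $\kappa$ a universal constant.

The construction uses an auxiliary Gaussian measure that is unrelated to the data. It makes each subdifferential of $\mathcal R_0$ on $\Sigma$ large in measure. Large measure alone says nothing about a particular noise vector. The main step uses the additional fact that the constraints defining these subdifferentials have normals in the model.

### 3.2. Loss, Norm and Sign Consistency

The three assumptions give guarantees with no dependence on the size of $\theta^*$.

**Theorem 2** (Consistency). *Suppose that Assumptions A and B hold at $z\in\mathcal H$ with the same scale function, and that Assumption C holds. If $\lambda_n\ge\varepsilon_{n,\delta}$, then with probability at least $1-\delta$:*

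$$\sqrt{\mathcal E(\widehat\theta_n)}\le\sqrt{\mathcal E(z)}+\kappa\lambda_n\sqrt{2/\nu}+\sqrt\zeta,\tag{4}$$

$$\|\widehat\theta_n-\theta^*\|\le\tau:=\sqrt{2\mathcal E(z)/\nu}+2\kappa\lambda_n/\nu+\sqrt{2\zeta/\nu}.\tag{5}$$

*If every nonzero entry of $\theta^*$ exceeds $2\tau$ in absolute value, then on the same event, hard-thresholding $\widehat\theta_n$ at $\tau$ recovers the support and signs of $\theta^*$.*

### 3.3. Exact Recovery

A matrix $A$ is a *$\Delta$-isometry on $\Sigma_k$* if $\big|\|Au\|^2-\|u\|^2\big|\le\Delta\|u\|^2$ for all $u\in\Sigma_k$.

**Theorem 3** (Restricted isometry suffices). *Let $0<\Delta<1$, let $k>64h/(1-\Delta)^2$ be an integer, and let $\kappa=1+4\sqrt{h/k}$. Then $\Delta\kappa^2<1$. Let $A$ be any $\Delta$-isometry on $\Sigma_{2k}$, let $\theta^*\in\Sigma$, and suppose $\|y-A\theta^*\|\le\varepsilon$. Every minimizer $\widehat\theta$ of $\mathcal R_0(\theta)$ subject to $\|y-A\theta\|\le\varepsilon$ satisfies*

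$$\|\widehat\theta-\theta^*\|\le\frac{2\varepsilon}{\sqrt{1-\Delta\kappa^2}}.$$

### 3.4. Lower Bounds

Exhaustive search needs conditions on $\Sigma_2$ only. We now show that the larger order above is forced by convexity. The regularizer may depend on the model and the noise level, but it is chosen before the matrix or the noise vector.

**Theorem 4** (The order is necessary). *There are models $\Sigma$, each with an associated integer $D$, of the following two kinds.*

- *Lines: for every $D\ge1$, a union of $2^{D-1}$ lines.*
- *Dictionaries: for every fixed integer $\mu\ge2$ and infinitely many $s$, the set of $s$-sparse combinations of $N$ atoms, where*
$$\log N=s^{1/(\mu-1)+o(1)},\qquad D\ge c_\mu\frac{s\log N}{(\log s)^{3\mu-3}},$$
*and $c_\mu>0$ depends only on $\mu$.*

*In each of these models, the following hold for every $k\ge1$.*

*(a) For every quasiconvex $\mathcal R$, there are $\theta^*\in\Sigma$ and a $(3k/D)$-isometry $A$ on $\Sigma_k$ such that $\theta^*$ is not the unique minimizer of $\mathcal R$ subject to $A\theta=A\theta^*$.*

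*(b) For every $\varepsilon>0$ and every closed proper convex $\mathcal R$, there are $\theta^*\in\Sigma$ and $\xi$ with $\|\xi\|_{(k)}\le\varepsilon$ such that the minimizer of $\frac12\|\theta^*+\xi-\theta\|^2+\mathcal R(\theta)$ is at distance at least $\varepsilon\sqrt{D/(3k)}$ from $\theta^*$.*

In a dictionary, $\Sigma_k$ consists of the $ks$-sparse combinations. Restricted isometry at sparsity $O(s^2\log(eN/s))$ is therefore always sufficient for convex recovery. Sparsity $s^2\log N/\mathrm{polylog}(s)$ can be insufficient.

## 4. Examples

### 4.1. Losses with Scaled Uniform Convergence

**Losses with Linear Noise.** Honorio & Jaakkola (2014) observe that $\widehat{\mathcal L}_n-\mathcal L$ is linear in $\theta$ for several losses. These include exponential family likelihoods, generalized linear models with fixed design, exponential-family PCA, and generalized regression in a basis.

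**Claim i** (Linear noise). *Suppose that $\widehat{\mathcal L}_n(\theta)-\mathcal L(\theta)=-\langle\xi,\theta\rangle+\mathrm{const}$, that $\theta^*\in\Sigma$, that Assumption C holds, and that $\zeta=0$.*

*(a) Take $\mathcal R$ from Theorem 1(a) with $k=\lceil h\rceil+1$. Whenever $\|\xi\|_{(k)}\le\lambda_n$, we have $\|\widehat\theta_n-\theta^*\|\le10\lambda_n/\nu$.*

*(b) Suppose that $\omega$ is a positive function with $\mathbb P[|\langle\xi,a\rangle|>\omega(\delta)]\le\delta$ for each fixed unit vector $a$ and each $\delta\in(0,1)$. Take $\mathcal R$ from Theorem 1(b) with $t=h$, and let $\lambda_n=\omega(\delta e^{-C_0h})$. With probability at least $1-\delta$:*

$$\|\widehat\theta_n-\theta^*\|\le(8+80\lceil\log_2h\rceil)\,\lambda_n/\nu.$$

Neither part assumes independent samples. For comparison, a union bound over nets of the subspaces gives exhaustive search the error $4\omega(\delta e^{-2h})/\nu$.

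For instance, suppose the noise has Bernstein tails, $\omega(\delta)=O\big(\sqrt{\log(2/\delta)/n}+\log(2/\delta)/n\big)$. For $n\ge h+\log(1/\delta)$, part (b) gives squared error $O\big(\nu^{-2}(h+\log(1/\delta))\log^2h\,/\,n\big)$.

**Lipschitz Losses with Random Design.** For the logistic, hinge and quantile losses with random design, the noise is not linear. Theorem 1 still applies, and quadratic growth is needed only near $\theta^*$.

**Claim ii** (Lipschitz losses). *Let $\mathcal H=\mathbb R^p$ and $\widehat{\mathcal L}_n(\theta)=\frac1n\sum_if(\langle x_i,\theta\rangle,y_i)$. Assume that the samples are independent, that $\mathcal L$ is finite, and that $f$ is convex and 1-Lipschitz in its first argument. Let $\theta^*\in\Sigma$, and take $\mathcal R$, $t$ and $\kappa$ from Theorem 1(b). With independent random signs $\sigma_i$, set*

$$q=1+C_0t+\log\frac1\delta,\qquad\varepsilon=4e\sup_{\|a\|=1}\Big\|\frac1n\sum_i\sigma_i\langle x_i,a\rangle\Big\|_{L_q},\qquad r=\frac{3\kappa^2\varepsilon}\nu.$$

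*Suppose that $0<\varepsilon<\infty$ and that Assumption C holds on $\theta^*+rB$. With probability at least $1-\delta$, every exact minimizer for $\lambda_n=2\varepsilon$ satisfies $\|\widehat\theta_n-\theta^*\|\le r$.*

### 4.2. Models

**Dictionaries.** For $s$-sparse combinations of any $N$ atoms, $h=O(s\log(eN/s))$. The atoms may be linearly dependent or nearly parallel.

**Overlapping Groups.** For sums of $s$ out of $N$ arbitrary subspaces of dimension at most $g$, we have $h=O(sg+s\log(eN/s))$.

**Nets.** A set covered by $M$ balls lies within their radius of $M$ lines. Theorem 2 applies with $h=2+4\log M$, and $\mathcal E(z)$ accounts for the approximation.

### 4.3. Rates and Novel Results

*Table 1. Order on which the noise level or restricted isometry must be controlled, in the worst case over models.*

| Model | Exhaustive search | Convex: sufficient | Convex: necessary |
|---|---|---|---|
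| $M$ subspaces (number of summands) | $2$ | $O(d+\log M)$ | $\Omega(\log M)$, with $d=1$ |
| Dictionary (sparsity) | $2s$ | $O(s^2\log(eN/s))$ | $s^2\log N/\mathrm{polylog}(s)$, for $N$ as in Theorem 4 |

The last two columns are new to our knowledge, as is Theorem 1(b). Theorems 2 and 3 are short deductions from Theorem 1, along the lines of Honorio & Jaakkola (2014), Negahban et al. (2012) and Traonmilin & Gribonval (2018).

## 5. Concluding Remarks

Several questions remain. Our regularizer is obtained by a compactness argument, and it would be useful to know for which models it can be computed efficiently. We do not know whether the term $d$ in the number of summands is needed when $d$ is much larger than $\log M$. We also do not know whether the logarithm in Theorem 1(b) can be removed. Continuous families of subspaces, such as low-rank tensors, are covered here only through nets.

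## A. Detailed Proofs

### A.1. Construction of the Regularizer

For a subspace $E$, let $\gamma_E$ and $\bar\gamma_E$ be the centered Gaussian measures on $E$ with covariances $I$ and $I/2$. We use Prékopa's theorem, which states that marginals of log-concave functions are log-concave. The first lemma is a Gaussian form of the symmetrization of Milman & Pajor (2000).

**Lemma 1.** *If $Q\subseteq E$ is closed and convex with $\gamma_E(Q)=q>0$, then some $x\in E$ satisfies*

$$\|x\|^2-\log\bar\gamma_E\{w:x\pm w\in Q\}\le2\log(1/q).$$

*Proof.* The function $f(x)=\bar\gamma_E\{w:x\pm w\in Q\}$ is log-concave. For independent $g,g'\sim\gamma_E$, the vectors $(g+g')/2$ and $(g-g')/2$ are independent with law $\bar\gamma_E$. Hence $\int f\,d\bar\gamma_E=q^2$.

Let $x$ be the mean of the probability measure $\alpha=q^{-2}f\bar\gamma_E$. By Jensen's inequality,

$$KL(\alpha\|\bar\gamma_E)=\int\log f\,d\alpha+2\log(1/q)\le\log f(x)+2\log(1/q).$$

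The variational formula for the divergence, with test function $2\langle x,\cdot\rangle$, gives $KL(\alpha\|\bar\gamma_E)\ge\|x\|^2$. □

For $z\in\Sigma$, let $m(z)$ be the least index with $z\in S_{m(z)}$.

**Lemma 2.** *There is a seminorm $\mathcal R_0$ with the following property. For each $z\in\Sigma$ there is a vector $v$ with $\|v\|\le\sqrt h$ such that, for*

$$S=S_{m(z)},\qquad G(z')=\mathcal R_0(z')-\mathcal R_0(z)-\langle v,z'-z\rangle,$$

$$K=\{w\in S^\perp:\ |\langle w,z'\rangle|\le G(z')\text{ for all }z'\in\Sigma\},$$

*we have $\bar\gamma_{S^\perp}(K)\ge e^{-h}$ and $v+K\subseteq\partial\mathcal R_0(z)$.*

*Proof.* Consider a set $T\subseteq\Sigma$ containing $0$, a function $\rho:T\to\mathbb R$, and vectors $v=(v_z)_{z\in T}$. For $z\in T$, define

$$K_{z,T}=\{w\in S_{m(z)}^\perp:\ |\langle w,z'-z\rangle|\le\rho(z')-\rho(z)-\langle v_z,z'-z\rangle\text{ for all }z'\in T\},$$

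$$\Phi_{z,T}(\rho,v)=\|v_z\|^2-\log\bar\gamma_{S_{m(z)}^\perp}(K_{z,T})\in[0,\infty].$$

For finite $T$, the function $\Phi_{z,T}$ is convex by Prékopa's theorem. It is lower semicontinuous by the reverse Fatou lemma, since the constraints are closed. Adding a constant to $\rho$ does not change it.

If $\Phi_{z,T}\le b$ for all $z\in T$, then every $K_{z,T}$ is nonempty, so $\rho(z')-\rho(z)\ge\langle v_z,z'-z\rangle$ for all $z,z'\in T$. Consequently,

$$\|v_z\|\le\sqrt b\quad\text{and}\quad|\rho(z)-\rho(0)|\le\sqrt b\,\|z\|.\tag{6}$$

*Step 1: a bound on average.* Let $T$ be finite and let $\pi$ be a strictly positive probability vector on $T$. We show that

$$\inf_{\rho,v}\sum_{z\in T}\pi(z)\Phi_{z,T}(\rho,v)\le h.\tag{7}$$

With $g$ standard Gaussian in $\mathbb R^p$, choose $\rho$ to minimize

$$\mathbb E\max_{z\in T}\big(\langle g,z\rangle-\rho(z)\big)+\sum_z\pi(z)\rho(z).$$

A minimizer exists: after normalizing $\min\rho=0$, the first term is nonnegative and the second is coercive. Ties in the maximum have probability zero. The first-order condition therefore says that the maximizer $z(g)$ has law $\pi$. These are the semi-discrete transport weights of Aurenhammer et al. (1998). The same coupling underlies Fernique's functional; see van Handel (2025).

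Let $C_z$ be the closed convex set of values of $g$ for which $z$ is a maximizer. For $a\in S_m$, put

$$Q_m(a)=\Big\{b\in S_m^\perp:\ a+b\in\bigcup_{z:\,m(z)=m}C_z\Big\},\qquad q_m(a)=\gamma_{S_m^\perp}(Q_m(a)).$$

For $z\in S_m$, the score $\langle a+b,z\rangle-\rho(z)$ does not depend on $b$. So if $m(z)=m$ and $C_z$ meets $a+S_m^\perp$, then $z$ has the best score among points with index $m$ on that whole slice. It follows that $Q_m(a)=\{b:a+b\in C_z\}$, which is convex.

Now let $z=z(g)$, $m=m(z)$ and $a=P_{S_m}g$. The pair $(m,a)$ has law $q_m(a)\gamma_{S_m}(da)$, so $q_m(a)>0$ almost surely. Apply Lemma 1 to $Q_m(a)$ and take $v_z=a+x$. Then $K_{z,T}=\{w:x\pm w\in Q_m(a)\}$, and thus

$$\inf_{v_z}\Phi_{z,T}\le\|a\|^2+2\log\frac1{q_m(a)}\le4\log\frac{e^{\|a\|^2/4}}{q_m(a)}.$$

By Jensen's inequality, the expectation of the right side is at most

$$4\log\sum_{m=1}^M\int e^{\|a\|^2/4}\,d\gamma_{S_m}(a)\le4\log(M2^{d/2})\le h.$$

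The vectors $v_z$ can be chosen separately for each $z$, so (7) follows.

*Step 2: a bound at every point of a finite set.* Let $U$ be the set of $u\in\mathbb R^T$ for which some $(\rho,v)$ has $\Phi_{z,T}\le u_z$ for all $z$. This set is nonempty, convex, upward closed and contained in the nonnegative orthant. It is closed by (6) and lower semicontinuity.

If $(h,\dots,h)\notin U$, strict separation gives a probability vector $\pi$ with $\inf_{u\in U}\langle\pi,u\rangle>h$. Mixing $\pi$ with a small amount of the uniform vector preserves this inequality and contradicts (7). Hence some $(\rho,v)$ has $\Phi_{z,T}\le h$ for all $z\in T$.

*Step 3: the whole model.* Consider all pairs $(\rho,v)$ indexed by $\Sigma$ with $|\rho(z)|\le\sqrt h\|z\|$ and $\|v_z\|\le\sqrt h$. They form a compact convex set in the product topology. For finite $T$, let $\mathcal F_T$ be the subset on which $\Phi_{z,T}\le h$ for all $z\in T$.

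Each $\mathcal F_T$ is closed and convex, and it is nonempty by Step 2 and (6). These sets decrease as $T$ grows, so their intersection $\mathcal F$ is nonempty. By the Lindelöf property, $K_{z,\Sigma}$ is the intersection of a decreasing sequence of the closed sets $K_{z,T}$ with $T$ finite. Therefore $\mathcal F$ consists exactly of the pairs with $\Phi_{z,\Sigma}\le h$ for all $z\in\Sigma$.

*Step 4: homogeneity.* For $t\ne0$, send $(\rho,v)$ to the pair given by $z\mapsto\rho(tz)/|t|$ and $z\mapsto\operatorname{sgn}(t)v_{tz}$. This replaces $K_{z,\Sigma}$ by $K_{tz,\Sigma}$, so it maps $\mathcal F$ into itself. The maps are continuous and affine, and they commute. By the Markov–Kakutani theorem they have a common fixed point in $\mathcal F$. For this point, $\rho(tz)=|t|\rho(z)$.

Let $Y=\{y:\langle y,z'\rangle\le\rho(z')\text{ for all }z'\in\Sigma\}$. It is symmetric, and it is bounded because $\Sigma$ spans $\mathbb R^p$. Every $y\in v_z+K_{z,\Sigma}$ satisfies $\langle y,z'-z\rangle\le\rho(z')-\rho(z)$ for all $z'\in\Sigma$. Taking $z'=0$ and $z'=2z$ gives $\langle y,z\rangle=\rho(z)$, and hence $y\in Y$.

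Thus $\mathcal R_0(\theta)=\max_{y\in Y}\langle y,\theta\rangle$ is a seminorm that equals $\rho$ on $\Sigma$, and $v_z+K_{z,\Sigma}\subseteq\partial\mathcal R_0(z)$. Both numerical bounds follow from $\Phi_{z,\Sigma}\le h$. □

### A.2. Proof of Theorem 1

Fix $z\in\Sigma$, and let $v,S,G,K$ be as in Lemma 2. The subgradient inequality gives

$$(\forall u)\quad\sup_{w\in K}\langle w,u\rangle\le\mathcal R_0(z+u)-\mathcal R_0(z)+\sqrt h\,\|u\|.\tag{8}$$

We also need a volume bound. Given $z_1,\dots,z_j\in\Sigma$, let

$$F_0=S,\qquad F_i=S+\operatorname{span}(z_1,\dots,z_i),\qquad r_i=P_{F_{i-1}}^\perp z_i.$$

If all the $r_i$ are nonzero, then

$$e^{-h}\le\bar\gamma_{S^\perp}(K)\le\prod_{i=1}^j\frac{2G(z_i)}{\sqrt\pi\,\|r_i\|}.\tag{9}$$

Indeed, for $w\sim\bar\gamma_{S^\perp}$, the coordinates $w_i=\langle w,r_i\rangle/\|r_i\|$ are independent with densities at most $1/\sqrt\pi$. Given $w_1,\dots,w_{i-1}$, the constraint $|\langle w,z_i\rangle|\le G(z_i)$ confines $w_i$ to an interval of length $2G(z_i)/\|r_i\|$.

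**Part (a).** Let $\|\xi\|_{(k)}\le1$ and $b=\sqrt k/4$. We run a form of orthogonal matching pursuit (Pati et al., 1993), starting from $F_0=S$. At step $i$, we stop if $bP_{F_{i-1}}^\perp\xi\in K$. Otherwise we choose a point $z_i\in\Sigma$ whose constraint is violated, which means that

$$b\,|\langle\xi,r_i\rangle|>G(z_i)\ge0.$$

Then $r_i\ne0$, and $G(z_i)/\|r_i\|<b|\xi_i|$ for $\xi_i=\langle\xi,r_i\rangle/\|r_i\|$.

Suppose that $j=k-1$ points are chosen. Since $F_j\subseteq\Sigma_k$, we have $\sum_i\xi_i^2\le\|P_{F_j}\xi\|^2\le1$. Also $k/j\le3/2$, because $k\ge h+1\ge3$. By (9) and the inequality of arithmetic and geometric means,

$$e^{-h}\le\Big(\frac{2b}{\sqrt{\pi j}}\Big)^j\le\Big(\frac{3}{8\pi}\Big)^{j/2}<e^{-j}.$$

This contradicts $j\ge h$. So the procedure stops at a subspace $F\subseteq\Sigma_k$ with $bP_F^\perp\xi\in K$ and $\|P_F\xi\|\le1$. By (8),

$$\langle\xi,u\rangle\le\|u\|+\frac1b\Big(\mathcal R_0(z+u)-\mathcal R_0(z)+\sqrt h\,\|u\|\Big).$$

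Taking the supremum over $\xi$ proves part (a).

**Part (b).** If $S=\mathbb R^p$, let $\mathcal V_z$ be a $1/2$-net of the unit sphere with at most $5^d$ points. Then $c_{\mathcal V_z}(u)\le2\|u\|$, and (8) gives the claim.

Otherwise, we work in $S^\perp$. The set $K$ is symmetric and convex and has positive measure, so it contains a ball around $0$. It is bounded because $\Sigma$ spans $\mathbb R^p$. Its polar $K^\circ$ is the closed convex hull of the points $\pm P_S^\perp z'/G(z')$ for $z'\in\Sigma\setminus S$. We establish three facts about $K^\circ$. Below, $C$ denotes universal constants.

*Few vertices.* The body $K^\circ$ is the convex hull of its $M$ sections by the subspaces $P_S^\perp S_m$. Each section has a $1/2$-net, in its own norm, of at most $5^d$ points. The union $A_0\subseteq K^\circ$ of these nets satisfies $|A_0|\le e^h$ and $K^\circ\subseteq2\operatorname{conv}A_0$.

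*Few long directions.* Choose points $z_i\in\Sigma$ with $\|r_i\|>4G(z_i)$ for as long as possible. Each contributes a factor less than $1/e$ to (9), so fewer than $h$ are chosen. We obtain a subspace $F\supseteq S$ with $\dim F\le2h$ such that $\|P_F^\perp x\|\le4$ for all $x\in K^\circ$.

*Small entropy.* Let $\mathsf N(X,Y)$ be the least number of translates of $Y$ that cover $X$. By symmetry of $K$, we have $\bar\gamma_{S^\perp}(x+K)\ge e^{-\|x\|^2-h}$. As in Kuelbs & Li (1993), a maximal disjoint family of translates with centers in $bB$ then gives $\mathsf N(bB,2K)\le e^{h+b^2}$ for every $b>0$.

Artstein et al. (2004) proved that $\log\mathsf N(X,B)\le C\log\mathsf N(B,C^{-1}X^\circ)$ for every symmetric convex body $X$. Applying this to $X=\sqrt t\,K^\circ$ gives $\log\mathsf N(K^\circ,B/\sqrt t)\le Ct$. Hence there is a set $A_1$ with $A_0\subseteq A_1\subseteq K^\circ$ and $|A_1|\le e^{Ct}$ that is an $r$-net of $K^\circ$, where $r=2/\sqrt t$.

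Let $\mathcal V_z$ consist of a $1/2$-net of the unit sphere of $F$ with at most $5^{2h}$ points, together with the normalizations of all nonzero vectors of the forms

$$\tfrac12(x+x')-x''\quad\text{and}\quad P_F^\perp x,\qquad x,x',x''\in A_1.$$

Then $|\mathcal V_z|\le e^{C_0t}$. Suppose that $|\langle\xi,a\rangle|\le1$ for all $a\in\mathcal V_z$. In particular, $\|P_F\xi\|\le2$.

We now alternate averaging and rounding, an idea in the spirit of Maurey's method and of Milman & Szarek (2000). Given $x\in\operatorname{conv}A_0$, let $Z_0$ be a random point of $A_0$ with mean $x$. Let $Z_{j+1}$ be a point of $A_1$ nearest to $(Z_j+Z_j')/2$, where $Z_j'$ is an independent copy of $Z_j$. Put

$$x_j=\mathbb EZ_j,\qquad\sigma_j^2=\mathbb E\|P_F^\perp(Z_j-x_j)\|^2.$$

Each rounding error has norm at most $r$ and is a multiple of an element of $\mathcal V_z$. Therefore

$$\|x_{j+1}-x_j\|\le r,\qquad|\langle\xi,x_{j+1}-x_j\rangle|\le r,\qquad\sigma_{j+1}\le\sigma_j/\sqrt2+r.$$

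Since $\sigma_0\le4$ and $2^J\ge t$, we get $\sigma_J\le6r$. Next,

$$\langle\xi,x_J\rangle=\langle P_F\xi,x_J\rangle+\mathbb E\langle\xi,P_F^\perp Z_J\rangle\le2\|x_J\|+\mathbb E\|P_F^\perp Z_J\|\le3\|x_J\|+6r.$$

Returning from $x_J$ to $x$ gives

$$\langle\xi,x\rangle\le3\|x\|+(4J+6)r\le3\|x\|+20J/\sqrt t.$$

For $u\in\mathbb R^p$, the gauge of $K^\circ$ at $P_S^\perp u$ equals $\sup_{w\in K}\langle w,u\rangle$. Rescaling, and using $K^\circ\subseteq2\operatorname{conv}A_0$ and $S\subseteq F$, we obtain

$$\langle\xi,u\rangle\le2\|P_Su\|+3\|P_S^\perp u\|+\frac{40J}{\sqrt t}\sup_{w\in K}\langle w,u\rangle.$$

The first two terms sum to at most $4\|u\|$. Applying (8) and taking the supremum over $\xi$ proves part (b). The supremum is finite, so $\mathcal V_z$ spans $\mathbb R^p$. □

### A.3. Proof of Theorem 2

Let $u=\widehat\theta_n-z$. By (1), (2), (3) and $\lambda_n\ge\varepsilon_{n,\delta}$,

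$$\mathcal E(\widehat\theta_n)-\mathcal E(z)\le\varepsilon_{n,\delta}c(u)-\lambda_n\big(c(u)-\kappa\|u\|\big)+\zeta\le\kappa\lambda_n\|u\|+\zeta.$$

Write $x=\sqrt{\mathcal E(\widehat\theta_n)}$, $y=\sqrt{\mathcal E(z)}$ and $b=\kappa\lambda_n\sqrt{2/\nu}$. Assumption C gives $\|u\|\le\sqrt{2/\nu}\,(x+y)$, so $(x+y)(x-y-b)\le\zeta$. This forces $x\le y+b+\sqrt\zeta$, which is (4). Assumption C then gives (5).

By (5), every entry of $\widehat\theta_n$ is within $\tau$ of the corresponding entry of $\theta^*$. Entries outside the support are therefore removed by thresholding. The others keep their sign and exceed $\tau$ in absolute value. □

### A.4. Proof of Theorem 3

We have $\kappa<1+(1-\Delta)/2\le\Delta^{-1/2}$, so $\Delta\kappa^2<1$. Let $u=\widehat\theta-\theta^*$ and $c=c_{\mathcal A_k}$. Since $\mathcal R_0(\widehat\theta)\le\mathcal R_0(\theta^*)$, Theorem 1(a) gives $c(u)\le\kappa\|u\|$.

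Any two elements $a,a'$ of $\mathcal A_k$ lie in a common subspace contained in $\Sigma_{2k}$. Hence $|\langle a,(A^\top A-I)a'\rangle|\le\Delta$. Writing $u=\sum_it_ia_i$ with $a_i\in\mathcal A_k$ and $\sum_i|t_i|=c(u)$, we obtain

$$4\varepsilon^2\ge\|Au\|^2\ge\|u\|^2-\Delta c(u)^2\ge(1-\Delta\kappa^2)\|u\|^2.\qquad\square$$

### A.5. Proof of Theorem 4

We first reduce the theorem to linear algebra. Let $W=\mathbb R^D\times\{0\}\subseteq\mathbb R^p$. Call a model $\Sigma^0$ *$D$-hard* if it contains all sign vectors $\sigma\in\{\pm1\}^D\times\{0\}$ and, for every $k$, every sum of $k$ of its subspaces meets $W$ in dimension at most $2k$.

**Lemma 3.** *Let $\Sigma^0$ be $D$-hard and let $\Lambda=\operatorname{diag}(b,b^2,\dots,b^p)$. For sufficiently large $b$, the model $\Sigma=\Lambda\Sigma^0$ satisfies conclusions (a) and (b) of Theorem 4.*

*Proof.* Let $F$ be a sum of $k$ subspaces of $\Sigma^0$. Choose a basis of $F$ whose vectors have distinct last nonzero positions. Exactly $\dim(F\cap W)\le2k$ of these positions are at most $D$. As $b\to\infty$, the subspace $\Lambda F$ converges to the coordinate subspace on all of these positions. There are finitely many $F$, so for large $b$,

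$$\|\sigma\|_{(k)}^2\le2k+1\le3k\quad\text{for all sign vectors }\sigma\text{ and all }k.\tag{10}$$

For (a), choose $\sigma$ to maximize $\mathcal R(\Lambda\sigma)$, and set $\theta^*=\Lambda\sigma\in\Sigma$. The point $\theta^*-\sigma$ lies in the box whose vertices are the points $\Lambda\sigma'$. By quasiconvexity, $\mathcal R(\theta^*-\sigma)\le\mathcal R(\theta^*)$. The matrix $A=I-\sigma\sigma^\top/D$ satisfies $A\sigma=0$ and $\|Au\|^2=\|u\|^2-\langle\sigma,u\rangle^2/D$. By (10), it is a $(3k/D)$-isometry on $\Sigma_k$.

For (b), we may rescale so that $\varepsilon=\sqrt{3k}$. The map $\psi(y)=\arg\min_\theta\frac12\|y-\theta\|^2+\mathcal R(\theta)$ is 1-Lipschitz. Let $y_\sigma=\Lambda\sigma-\sigma$, with $\sigma$ uniformly random. Flipping $\sigma_j$ moves $y_\sigma$ by $2(b^j-1)$, so $\mathbb E[\sigma_j\psi(y_\sigma)_j]\le b^j-1$. Summing over $j\le D$ gives

$$\mathbb E\langle\Lambda\sigma-\psi(y_\sigma),\sigma\rangle\ge D.$$

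Thus $\|\psi(y_\sigma)-\Lambda\sigma\|\ge\sqrt D$ for some $\sigma$. Take $\theta^*=\Lambda\sigma$ and $\xi=-\sigma$.

Both arguments remain valid within the span of $\Sigma$, which contains $W$. □

The $2^{D-1}$ lines through the sign vectors form a $D$-hard model. This settles the case of lines.

For dictionaries, each sign vector must be a combination of $s$ atoms, while no $ks$ atoms may generate more than $2k$ dimensions of $W$. We build the atoms from a lossless expander, arranged as in the axis-parallel test of Babai et al. (1991). The letters $a,m,n,q$ are local to the rest of this subsection.

**The expander.** Let $q=2^a$ with $a$ large, and set

$$m=2\mu a,\qquad n=\Big\lfloor\frac{q}{16(\mu+1)m^2}\Big\rfloor,\qquad\eta=\frac{4nm^2}q\le\frac1{4(\mu+1)}.$$

Let $U$ be the space of polynomials of degree less than $n$ over $\mathbb F_q$, and let $E$ be an irreducible polynomial of degree $n$. For $y\in\mathbb F_q$, define $\phi_y:U\to U'=\mathbb F_q^m$ by

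$$\phi_y(f)=\big((f^{2^i}\bmod E)(y)\big)_{i=0}^{m-1}.$$

Theorem 3.3 of Guruswami et al. (2009), with their power parameter equal to 2, states that

$$\sum_{y\in\mathbb F_q}|\phi_y(X)|\ge\big(q-(n-1)m\big)|X|\quad\text{for all }X\subseteq U\text{ with }|X|\le2^m.\tag{11}$$

The maps $\phi_y$ are $\mathbb F_2$-linear, as used by Cheraghchi (2010). They are jointly injective because $n\le q$.

Say that $y$ *isolates* $x\in X$ if no other element of $X$ has the same image under $\phi_y$. We let $\phi_y$ act componentwise on powers $U^L$.

**Lemma 4.** *Every nonempty $X\subseteq U^L$ with $|X|\le2^m$ has an element that is isolated by all but a fraction $\eta$ of the values $y$.*

*Proof.* First let $L=1$. At most $2(|X|-|\phi_y(X)|)$ elements fail to be isolated by $y$. By (11), the failure probability for uniform $y$, averaged over $X$, is at most $2nm/q$. So more than half of the elements have failure probability at most $4nm/q$. Call these elements good. If $|X|\ge2$, there are at least two of them.

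For general $L$ and $|X|\ge2$, choose a component that is not constant on $X$. Among the values it takes, some good value is taken by at most half of $X$. Keep only the elements with that value, and repeat. After at most $m$ rounds one element remains. It is isolated in $X$ whenever the value chosen in each round is isolated among the values of that round. A union bound gives failure probability at most $4nm^2/q$. □

The *support* of a space of vectors is the union of their supports. The push-forward $(\phi_y)_*$ of a real vector indexed by $U^L$ sums its entries over the fibers of $\phi_y$.

**Lemma 5.** *If $Z\subseteq\mathbb R^{U^L}$ is a subspace whose support has at most $2^m$ elements, then*

$$\mathbb E_y\dim\big(Z\cap\ker(\phi_y)_*\big)\le\eta\dim Z.$$

*Proof.* We use induction on $\dim Z$, the case $Z=\{0\}$ being trivial. Apply Lemma 4 to the support of $Z$ to get an element $x$. The subspace $Z'=\{\beta\in Z:\beta_x=0\}$ has codimension one in $Z$. If $y$ isolates $x$, then $Z\cap\ker(\phi_y)_*\subseteq Z'$. For any other $y$, the kernels in $Z$ and in $Z'$ differ in dimension by at most one. So the expectation for $Z$ exceeds that for $Z'$ by at most $\eta$. □

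**The constraints.** The grid $\mathbb F_q^\mu$ has $s=\mu q^{\mu-1}$ axis-parallel lines. All tensor products below are over $\mathbb F_2$. For a line $\ell$ in direction $i$, let

$$\Gamma_\ell=U'\otimes\dots\otimes U\otimes\dots\otimes U',$$

with $\mu$ factors and $U$ in position $i$. For a point $y\in\ell$, let $\phi_{\ell,y}:\Gamma_\ell\to U'^{\otimes\mu}$ apply $\phi_{y_i}$ in position $i$. Under the identification $\Gamma_\ell\cong U^L$ with $L=(ma)^{\mu-1}$, this is the componentwise action above.

The atoms are indexed by pairs $(\ell,x)$ with $x\in\Gamma_\ell$, so there are $N=s2^{naL}$ of them. Write a coefficient vector as $\beta=(\beta_\ell)_\ell\in\mathbb R^N$. Let $V$ be the real subspace defined by

$$(\phi_{\ell,y})_*\beta_\ell=(\phi_{\ell',y})_*\beta_{\ell'}\quad\text{whenever }y\in\ell\cap\ell'.$$

We call this common vector the *marginal* of $\beta$ at $y$.

**Lemma 6.** *If $Z\subseteq V$ is a subspace whose support $I$ has $|I|\le2^m$, then $\dim Z\le2|I|/s$.*

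*Proof.* In the dual space of $Z$, let $Z_\ell$ be spanned by the entries of $\beta_\ell$, and let $Z_y$ be spanned by the entries of the marginal at $y$. Then $Z_y\subseteq Z_\ell$ whenever $y\in\ell$. Denote their dimensions by $r_\ell$ and $r_y$, and let $\bar r(Z)$ be the average of $r_\ell$ over all lines. Clearly $\bar r(Z)\le|I|/s$. Lemma 5, applied to $\{\beta_\ell:\beta\in Z\}$, gives

$$\mathbb E_{y\in\ell}(r_\ell-r_y)\le\eta r_\ell.\tag{12}$$

We prove $\dim Z\le2\bar r(Z)$ by induction on $\dim Z$. Suppose $Z\neq\{0\}$, so that $\bar r(Z)>0$.

Let $y,y'$ be independent uniform points of the grid. Let $y^i$ agree with $y'$ in the first $i$ coordinates and with $y$ in the others. Let $\ell_i$ be the line in direction $i$ through $y^{i-1}$ and $y^i$. Let $\ell$ be the line through $y'$ in a uniformly random direction. Then $\ell$ is uniform and independent of $y$.

Starting from $Z_y$, add the spaces $Z_{\ell_1},\dots,Z_{\ell_\mu},Z_\ell$ in turn. When $Z_{\ell_i}$ is added, its subspace $Z_{y^{i-1}}$ is already present. When $Z_\ell$ is added, $Z_{y'}$ is already present. Hence

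$$\dim(Z_y+Z_\ell)-r_y\le\sum_{i=1}^\mu(r_{\ell_i}-r_{y^{i-1}})+(r_\ell-r_{y'}).$$

By (12), the right side has expectation at most $\eta(\mu+1)\bar r(Z)\le\bar r(Z)/4$.

Let $Z^y$ consist of the vectors of $Z$ whose marginal at $y$ is zero. The left side above is the rank of $\beta\mapsto\beta_\ell$ on $Z^y$. So $\mathbb E_y\bar r(Z^y)\le\bar r(Z)/4$. Since also $\mathbb E_yr_y\le\bar r(Z)$, some $y$ satisfies

$$r_y+4\bar r(Z^y)\le2\bar r(Z).$$

In particular, $Z^y\ne Z$. By induction,

$$\dim Z=r_y+\dim Z^y\le r_y+2\bar r(Z^y)\le2\bar r(Z).\qquad\square$$

**The dictionary.** Let $D=(na)^\mu$, which is the dimension of $U^{\otimes\mu}$ over $\mathbb F_2$. For $f\in U^{\otimes\mu}$ and a line $\ell$ in direction $i$, obtain $f_\ell\in\Gamma_\ell$ by applying $\phi_{y_j}$ in each position $j\ne i$. Here the $y_j$ are the fixed coordinates of $\ell$.

Let $\beta^f$ be the indicator vector of the $s$ pairs $(\ell,f_\ell)$. It lies in $V$, because $\phi_{\ell,y}f_\ell=(\phi_{y_1}\otimes\dots\otimes\phi_{y_\mu})f$ does not depend on $\ell$.

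The map $f\mapsto(f_\ell)_\ell$ is $\mathbb F_2$-linear. It is injective, since a tensor product of injective linear maps is injective. So there are lines $\ell(1),\dots,\ell(D)$ and linear forms $\chi_j:\Gamma_{\ell(j)}\to\mathbb F_2$ for which $f\mapsto(\chi_j(f_{\ell(j)}))_{j\le D}$ is a bijection onto $\mathbb F_2^D$. Define a real linear map $O:\mathbb R^N\to\mathbb R^D$ by

$$(O\beta)_j=\sum_{x\in\Gamma_{\ell(j)}}(-1)^{\chi_j(x)}\beta_{\ell(j),x}.$$

Choose a matrix $H$ with kernel $V$. The atoms are the columns of the map $\beta\mapsto(O\beta,H\beta)$, and $\Sigma^0$ is the set of their $s$-sparse combinations.

The images of the vectors $\beta^f$ are exactly the sign vectors of $W$. For $k\le D$, we have $ks\le Ds\le q^{2\mu}=2^m$. By Lemma 6, the span of any $ks$ atoms then meets $W$ in dimension at most $2k$. For $k>D$ this bound is trivial. Thus $\Sigma^0$ is $D$-hard, and Lemma 3 applies to the dictionary whose atoms are multiplied by $\Lambda$.

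Finally, up to factors that depend only on $\mu$,

$$s\asymp q^{\mu-1},\qquad D\asymp(q/a)^\mu,\qquad\log N\asymp qa^{2\mu-3},\qquad a\asymp\log s.$$

These give $\log N=s^{1/(\mu-1)+o(1)}$ and $D\asymp s\log N/(\log s)^{3\mu-3}$. □

### A.6. Proof of Claim i

The left side of (2) equals $\langle\xi,\theta-z\rangle$, which is at most $c_{\mathcal A}(\theta-z)\sup_{a\in\mathcal A}|\langle\xi,a\rangle|$. Take $z=\theta^*$.

For part (a), take $\mathcal A=\mathcal A_k$. Then (2) holds with rate $\lambda_n$ whenever $\|\xi\|_{(k)}\le\lambda_n$. For part (b), take $\mathcal A=\mathcal V_{\theta^*}$. This set is not random, so a union bound gives (2) with probability at least $1-\delta$.

The proof of Theorem 2 is deterministic once (2) holds. Both conclusions follow from (5) and the values of $\kappa$ in Theorem 1. □

### A.7. Proof of Claim ii

Let $c=c_{\mathcal V_{\theta^*}}$ and

$$X=\sup_{c(u)\le r}\big|(\widehat{\mathcal L}_n-\mathcal L)(\theta^*+u)-(\widehat{\mathcal L}_n-\mathcal L)(\theta^*)\big|.$$

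Symmetrization and contraction each cost a factor 2 in $L_q$ (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Hence

$$\|X\|_{L_q}\le4r\,\Big\|\max_{a\in\mathcal V_{\theta^*}}\Big|\frac1n\sum_i\sigma_i\langle x_i,a\rangle\Big|\Big\|_{L_q}\le\frac{r\varepsilon}e\,|\mathcal V_{\theta^*}|^{1/q}.$$

By Markov's inequality, $X\le r\varepsilon$ with probability at least $1-\delta$.

On this event, let $c(u)=r$, so that $\|u\|\le r$. By (3), the regularized objective at $\theta^*+u$ exceeds its value at $\theta^*$ by at least

$$\frac\nu2\|u\|^2-r\varepsilon+2\varepsilon(r-\kappa\|u\|)\ge r\varepsilon-\frac{2\kappa^2\varepsilon^2}\nu>0.$$

The objective is convex, so every minimizer satisfies $\|\widehat\theta_n-\theta^*\|\le c(\widehat\theta_n-\theta^*)<r$. □
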